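# Pure States Suffice for the Quadratic Speedup in Quantum Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

Von Neumann's minimax theorem [VN28] needs mixed strategies, and in classical games the price of giving them up is well understood. Against an opponent with $2^m$ actions, an $\epsilon$-optimal strategy can be assembled from $O(m/\epsilon^2)$ pure actions [Alt94, LY94], and in general from no fewer [KY15]. In large games, therefore, the average of $N$ pure actions cannot always approach equilibrium faster than $1/\sqrt N$. The $1/N$ rate of mirror-prox and optimistic methods [Nem04, RS13] requires players who submit whole distributions.

For quantum zero-sum games, Jain and Watrous [JW09] obtained an $\epsilon$-equilibrium in order $1/\epsilon^2$ steps of the Matrix Multiplicative Weights Update (MMWU). Vasconcelos et al. [VVM+23] reduced this to order $1/\epsilon$ with single-call matrix mirror-prox (1-MMP). They insist on one gradient call per step because every call requires a new quantum state. However, each of their entropic iterates is a full-rank Gibbs state, a mixture of exponentially many pure states. This raises a question:

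*How many pure states must the players prepare in order to find an equilibrium?*

We keep the setting of [VVM+23]. Alice chooses an $n$-qubit state $\alpha\in\mathcal A$, Bob chooses an $m$-qubit state $\beta\in\mathcal B$, and a referee, Roger, has Bob pay Alice $\phi(\alpha,\beta)=\mathrm{Tr}[U(\alpha\otimes\beta)]$ for a Hermitian matrix $U$. We distinguish two normalizations.

- The game is **bounded** if $|\phi|\le1$ on $\mathcal A\times\mathcal B$. This is enough for the 1-MMP rate.
- The game is **physical** if $\|U\|_\infty\le1$. This holds exactly when Roger can implement it by a joint measurement with utilities in $[-1,1]$, as in [JW09, VVM+23]. Physical games are bounded.

Roger's feedback at $\Psi=(\alpha,\beta)$ is the pair of payoff gradients
$$F(\Psi)=\big(\mathrm{Tr}_B[U(\mathbb 1\otimes\beta)],\ -\mathrm{Tr}_A[U(\alpha\otimes\mathbb 1)]\big).$$
With the trace inner product summed over both components, $\Psi$ is an $\epsilon$-Nash equilibrium if
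$$\mathrm{Gap}(\Psi):=\max_{\alpha'}\phi(\alpha',\beta)-\min_{\beta'}\phi(\alpha,\beta')=\max_{\Psi'\in\mathcal A\times\mathcal B}\langle F(\Psi),\Psi'\rangle\le\epsilon .$$

In a **pure-state protocol**, $U$ is unknown. In each round, each player sends one pure state and receives her component of the feedback at the states sent. At the end, the players output descriptions of two states, which may be mixed. The protocol is *uncoupled* if each player uses only her own feedback, private coins and a fixed public schedule. As in [VVM+23], we count feedback calls, and not the copies of a state that Roger would need in order to estimate the feedback. Unless stated otherwise, protocols succeed with probability at least $2/3$.

To our knowledge, the best bound available for this task with polynomial dependence on $n+m$ has order $1/\epsilon^2$. Rank-one versions of MMWU [WK08, CDST19] have $\sqrt N$ regret. The randomized mirror-prox method of [BBN13] takes about $1/\epsilon$ steps, but uses a sketch of rank about $1/\epsilon$ in each. Variance reduction in the style of [CJST19] needs exact gradients at reference points, which here costs exponentially many pure states. These bounds agree with the classical barrier. A pure quantum state, though, can be a superposition of many actions:

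*Can superposition do the work of mixing, so that the quadratic speedup survives?*

We show that it can, and that the reason is that Roger performs a measurement.

1. Physical games can be solved with **$\tilde O((n+m)/\epsilon)$ pure states** (Theorem 2).
2. The players can make the average of the $N$ pure states they actually send converge at rate $\tilde O((n+m)/N)$ (Theorem 3).
3. The exponent of $1/\epsilon$ is optimal and randomness is necessary. For games that are merely bounded, **$\Omega(1/\epsilon^2)$ pure states are needed** (Theorem 4).
4. The rank required of an $\epsilon$-optimal strategy is **$\Theta(\sqrt m/\epsilon)$**, the square root of the classical support size (Theorem 5).

Throughout, $L=(n+m)\ln2$ with $n,m\ge1$, we take $\epsilon,\delta\in(0,1)$, and $\|\cdot\|_p$ is the Schatten norm. For a pair $X=(X^A,X^B)$ of Hermitian matrices, put
$$|X|^2=\|X^A\|_1^2+\|X^B\|_1^2,\qquad \Gamma(X)=\ln\mathrm{Tr}\,e^{X^A}+\ln\mathrm{Tr}\,e^{X^B}.$$
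The logarithm and the logit map $\Lambda(H)=e^H/\mathrm{Tr}\,e^H$ act componentwise. We write $D(\Psi\|\Psi')$ for the sum of the two quantum relative entropies, which is jointly convex. For states $\Psi$ and positive definite states $C$, the Pinsker and Gibbs inequalities read
$$|\Psi-C|^2\le2D(\Psi\|C),\qquad \langle H,\Psi\rangle\le D(\Psi\|C)+\Gamma(\log C+H).\tag{1}$$
The maximally mixed pair $\Psi_0$ satisfies $D(\Psi\|\Psi_0)\le L$. The map $F$ is linear, and in a bounded game
$$\langle F(X),X\rangle=0,\qquad|\langle F(X),Y\rangle|\le|X|\,|Y|.\tag{2}$$

## SAMPLED MATRIX MULTIPLICATIVE WEIGHTS METHOD

We first record the known baseline. Each player runs MMWU on the feedback she receives. In place of her iterate, she sends one of its eigenvectors, drawn with probability equal to the eigenvalue. Over $N$ rounds, MMWU has regret $O(\sqrt{LN})$ [AHK12], and by Azuma's inequality the sampling adds $O(\sqrt N)$ with probability at least $2/3$. The two regrets sum to $N$ times the gap of the average play. This gives the following consequence of [WK08]; see also [CDST19].

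**Theorem 1 (Sampling Rate).** *In every bounded game, sampled MMWU computes an $\epsilon$-Nash equilibrium in $O(L/\epsilon^2)$ pure-state rounds.*

## PURE-STATE MATRIX MIRROR-PROX METHOD

**Theorem 2 (Main Result).** *Let the game be physical, let $K\ge1$, and put $T=2^K$. Algorithm 2 is an uncoupled pure-state protocol with $(4K+6)T$ rounds. With probability at least $1-\delta$, its output satisfies*
$$\mathrm{Gap}(\bar\Psi)\le\frac{(13K+15)L+4\ln(2/\delta)+10}{T}.$$
*In particular, $O\big(\frac L\epsilon\log^2\frac L\epsilon\big)$ pure-state rounds suffice for an $\epsilon$-Nash equilibrium.*

This is within a squared logarithm of the $O(L/\epsilon)$ mixed-state bound of [VVM+23]. The players' computation is polynomial in the matrix dimensions and $1/\epsilon$.

The method draws on several earlier ideas. Treating large eigenvalues exactly and the rest by random vectors is the idea behind Hutch++ [MMMW21], and random-phase vectors are a standard trace estimator [IE04]. Estimating gradient differences follows [CJST19], and arranging such estimates in a binary tree appears in [AFKT21]. Regularizing toward several averages of past iterates follows the prox multi-point method of [KOS26], which solves classical games with $\tilde O(\epsilon^{-2/3})$ mixed-strategy queries.

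We add two observations. First, $q$ pure states reproduce the entire feedback matrix of a physical referee with error of order $1/q$, whereas sampling gives $1/\sqrt q$. Second, this is just accurate enough for an estimate to be reused during $q$ iterations, because the accumulated error can then be absorbed by the regularization.

**The sketch.** Let $\rho=\sum_i\lambda_i|i\rangle\langle i|$ be a state in its eigenbasis, let $q\ge1$ be an integer, and put $J=\{i:\lambda_i\le1/q\}$. Draw independent uniform phases $\omega_{ki}\in\{\pm1,\pm\mathrm i\}$ and define
$$\psi_k=\sum_{i\in J}\sqrt{\lambda_i}\,\omega_{ki}|i\rangle,\qquad S_q(\rho)=\sum_{i\notin J}\lambda_i|i\rangle\langle i|+\frac1q\sum_{k=1}^q\psi_k\psi_k^\dagger .$$
Then $S_q(\rho)$ is a state of rank at most $2q-1$.

Any state $\sigma=\sum_{j=1}^r\mu_j|j\rangle\langle j|$ of rank $r\le M$ is the uniform mixture of the $M$ unit vectors
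$$\sum_{j=1}^r\sqrt{\mu_j}\,e^{2\pi\mathrm ijk/M}|j\rangle,\qquad k=1,\dots,M.\tag{3}$$
If a player sends these vectors, her opponent's average feedback is exactly the feedback at $\sigma$.

Let $\Phi$ denote the linear map from one player's state to the other player's feedback.

**Lemma 1 (Sketch).** *In a physical game, for every Hermitian $H$ and every $|\theta|\le1/2$,*
$$\mathbb E\,\mathrm{Tr}\exp\big(H+\theta q\,\Phi(S_q(\rho)-\rho)\big)\le e^{\theta^2}\,\mathrm{Tr}\,e^H .$$

*Proof.* The matrices $U_{ji}=\Phi(|i\rangle\langle j|)$ are the blocks of $\pm U$ in the eigenbasis of $\rho$. Thus $U_{ij}=U_{ji}^\dagger$, and $\sum_iU_{ji}U_{ij}$ is a diagonal block of $U^2$. Since the game is physical,
$$\sum_iU_{ji}U_{ij}\preceq\mathbb 1\quad\text{for every }j.\tag{4}$$
The sketch has the same diagonal as $\rho$, so $q\,\Phi(S_q(\rho)-\rho)=\sum_{k=1}^qY_k$, where
$$Y_k=\sum_{i,j\in J,\ i\ne j}\sqrt{\lambda_i\lambda_j}\;\omega_{ki}\bar\omega_{kj}\,U_{ji}.$$
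The $Y_k$ are independent, Hermitian and centered. Each is the image under $\Phi$ of a Hermitian matrix of trace norm at most 2, so $\|Y_k\|_\infty\le2$. When we expand $Y_k^2$, the term $(i,j)$ has nonzero correlation only with the term $(j,i)$. By (4),
$$\mathbb EY_k^2=\sum_{i,j\in J,\ i\ne j}\lambda_i\lambda_jU_{ji}U_{ij}\preceq\frac1q\sum_j\lambda_j\sum_iU_{ji}U_{ij}\preceq\frac{\mathbb 1}q .$$
As $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{\theta Y_k}\preceq e^{\theta^2/q}\mathbb 1$. For any fixed Hermitian $H'$, the Golden–Thompson inequality then gives
$$\mathbb E\,\mathrm{Tr}\,e^{H'+\theta Y_k}\le\mathrm{Tr}\big[e^{H'}\,\mathbb Ee^{\theta Y_k}\big]\le e^{\theta^2/q}\,\mathrm{Tr}\,e^{H'}.$$
Apply this successively for $k=q,\dots,1$. ∎

**Probes.** The routine $\mathrm{Probe}(\Psi,\Psi',q)$ (Algorithm 1) estimates $F(\Psi-\Psi')$ in $4q$ rounds. Each player writes her component of $\Psi-\Psi'$ as $s(\rho_+-\rho_-)$, where $\rho_\pm$ are states and $s\in[0,1]$ is half the trace norm of that component. With independent sketches, she forms
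$$\sigma_\pm=s\,S_q(\rho_\pm)+(1-s)|0\rangle\langle0| ,$$
where $|0\rangle$ is any fixed unit vector. Both states have rank at most $2q$, and she sends each as $2q$ vectors by (3). Her opponent subtracts the two average feedbacks. He obtains $s\,\Phi(S_q(\rho_+)-S_q(\rho_-))$ without needing to know $s$.

Call $Z=q\,(\text{estimate}-F(\Psi-\Psi'))$ the *scaled error* of the probe, and $\nu=|\Psi-\Psi'|^2$ its *size*. Apply Lemma 1 to the four independent sketches, with $\theta=\pm s/2$. Since $\nu=4(s_A^2+s_B^2)$, every pair $H$ determined before the probe satisfies
$$\mathbb E\big[e^{\Gamma(H\pm Z/2)}\mid\text{past}\big]\le e^{\Gamma(H)+\nu/8}.\tag{5}$$
We also use one *initial probe*. It estimates $F(\Psi_0)$ in $2T$ rounds, with each player sending the sketch $S_T$ of her maximally mixed state. Its error, scaled by $T$, satisfies (5) with $\nu=4$.

**The update.** Consider the dyadic intervals $I=\{(j-1)2^k+1,\dots,j2^k\}\subseteq[T]$ for $0\le k\le K$. They form a binary tree, in which $I^\uparrow$ denotes the parent of $I$. Let $\bar\Psi_I$ be the average of the iterates $\Psi_t$ over $t\in I$.

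The *anchor* $C_I$ is the average over the preceding interval of the same length, or $\Psi_0$ if there is none. It is known when $I$ begins. In particular, $C_{\{t\}}=\Psi_{t-1}$ and $C_{[T]}=\Psi_0$.

Let $P_{[T]}$ be the result of the initial probe. When any other interval $I$ begins, the players compute $P_I=\mathrm{Probe}(C_I,C_{I^\uparrow},|I|)$. At iteration $t$ they also compute $O_t=\mathrm{Probe}(\Psi_{t-1},\Psi_{t-2},1)$, where $\Psi_{-1}=\Psi_0$. With $\eta=1/13$, they set
$$g_t=O_t+\sum_{I\ni t}P_I,\qquad\Psi_t=\Lambda\left(\frac{\eta g_t+\sum_{I\ni t}|I|^{-1}\log C_I}{\sum_{I\ni t}|I|^{-1}}\right).\tag{6}$$
The targets of the probes in $g_t$ telescope to $2F(\Psi_{t-1})-F(\Psi_{t-2})$. With exact probes and only the anchor $C_{\{t\}}$, the rule (6) would be the optimistic MMWU of [VVM+23].

*Proof of Theorem 2.* Each of the $K$ levels below the root uses $4T$ rounds, the probes $O_t$ use $4T$, and the initial probe uses $2T$. This gives the stated count.

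Number the probes $p$ chronologically. Let $I_p$ be the interval on which probe $p$ is used, so that $I_p=\{t\}$ for $O_t$. Let $Z_p$ be its scaled error and $\nu_p$ its size. Put
$$\Delta_t=\Psi_t-\Psi_{t-1},\qquad\mathcal E_I=\frac1{|I|}\sum_{t\in I}D(\Psi_t\|C_I),\qquad\mathcal E=\sum_I\mathcal E_I,\qquad V=\sum_p\nu_p .$$
Pinsker's inequality on the singleton intervals gives $\sum_t|\Delta_t|^2\le2\mathcal E$. By construction,
$$F(\Psi_t)=g_t+F(\Delta_t-\Delta_{t-1})-\sum_{p:\,t\in I_p}\frac{Z_p}{|I_p|}.$$
The output is $\bar\Psi=\bar\Psi_{[T]}$. By (2), every $\Psi\in\mathcal A\times\mathcal B$ satisfies
$$T\langle F(\bar\Psi),\Psi\rangle=\sum_t\langle F(\Psi_t),\Psi-\Psi_t\rangle=R_1+R_2+R_3,$$
where
$$R_1=\sum_t\langle g_t,\Psi-\Psi_t\rangle,\quad R_2=\sum_t\langle F(\Delta_t-\Delta_{t-1}),\Psi-\Psi_t\rangle,\quad R_3=\sum_p\langle Z_p,\bar\Psi_{I_p}-\Psi\rangle .$$

*Step 1: the regret term.* By (6), $\eta g_t$ equals $\sum_{I\ni t}|I|^{-1}(\log\Psi_t-\log C_I)$ up to a multiple of the identity in each component. Hence
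$$\eta\langle g_t,\Psi-\Psi_t\rangle=\sum_{I\ni t}\frac{D(\Psi\|C_I)-D(\Psi\|\Psi_t)-D(\Psi_t\|C_I)}{|I|}.$$
Sum over $t$ and use convexity of $D(\Psi\|\cdot)$ to get
$$\eta R_1\le\sum_I\big[D(\Psi\|C_I)-D(\Psi\|\bar\Psi_I)\big]-\mathcal E\le(K+1)L-\mathcal E .$$
The last inequality holds because $\bar\Psi_I$ is the anchor of the next interval of the same length, so each of the $K+1$ levels telescopes.

*Step 2: the prediction term.* Summation by parts, $\Delta_0=0$ and (2) give
$$R_2=\langle F(\Delta_T),\Psi-\Psi_T\rangle+\sum_{t=1}^{T-1}\langle F(\Delta_t),\Delta_{t+1}\rangle\le8+\sum_t|\Delta_t|^2\le8+2\mathcal E .$$

*Step 3: the noise term.* The average $\bar\Psi_{I_p}$ depends on $Z_p$, so $R_3$ is not a martingale. We separate the two with the Gibbs inequality. Let
$$W_1=\sum_p\Gamma\big(\log C_{I_p}+\tfrac12Z_p\big),\qquad W_2=\Gamma\Big(\log\Psi_0-\tfrac12\sum_pZ_p\Big).$$
Both $C_{I_p}$ and $\nu_p$ are determined before probe $p$, and $\Gamma(\log C)=0$ for every pair of positive definite states $C$. Applying (5) one probe at a time gives $\mathbb Ee^{W_i-V/8}\le1$ for $i=1,2$. By Markov's inequality, with probability at least $1-\delta$,
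$$W_1,W_2\le V/8+\ln(2/\delta).$$
By (1) and convexity of $D(\cdot\|C_I)$,
$$\tfrac12\langle Z_p,\bar\Psi_{I_p}\rangle\le\mathcal E_{I_p}+\Gamma\big(\log C_{I_p}+\tfrac12Z_p\big),\qquad-\tfrac12\Big\langle\sum_pZ_p,\Psi\Big\rangle\le L+W_2 .$$
Each interval carries at most two probes. So, on this event and for all $\Psi$ simultaneously,
$$R_3\le4\mathcal E+2L+V/2+4\ln(2/\delta).$$

*Step 4: the total size of the probes.* For $I\ne[T]$ and $t\in I$, the triangle and Pinsker inequalities give
$$|C_I-C_{I^\uparrow}|^2\le4D(\Psi_t\|C_I)+4D(\Psi_t\|C_{I^\uparrow}).$$
Average over $t\in I$ and sum over $I$. The first terms contribute at most $4\mathcal E$. The second terms contribute $8\mathcal E_{I^\uparrow}$ for each pair of siblings, hence at most $8\mathcal E$ in all. The probes $O_t$ add at most $2\mathcal E$ to $V$, and the initial probe adds 4. Thus $V\le14\mathcal E+4$, and
$$R_3\le11\mathcal E+2L+2+4\ln(2/\delta).$$

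Since $1/\eta=13$, the multiples of $\mathcal E$ cancel in the bounds on $R_1+R_2+R_3$. Maximizing over $\Psi$ proves the theorem. ∎

The method tolerates inexact feedback. Suppose every feedback matrix has a Hermitian error of operator norm at most $\zeta$, chosen without knowledge of future coins. Each component of $g_t$ then acquires an extra error of norm at most $(2K+3)\zeta$. The same proof applies, and the gap bound grows by at most $4(2K+3)\zeta$.

## ERGODIC CONVERGENCE OF THE STATES PLAYED

The vectors sent by Algorithm 2 are exploratory and may be poor strategies. We now make the play itself converge, at a rate that the support bound of [KY15] rules out for classical pure actions.

**Theorem 3 (Ergodic Rate).** *For every horizon $N\ge6$ there is an uncoupled pure-state protocol with the following property. In every physical game, with probability at least $1-\delta$, the unit vectors $a_1,\dots,a_N$ and $b_1,\dots,b_N$ that the players send satisfy*
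$$\mathrm{Gap}\Big(\frac1N\sum_\tau a_\tau a_\tau^\dagger,\ \frac1N\sum_\tau b_\tau b_\tau^\dagger\Big)=O\Big(\frac{L\log^3N+\log^2N\,\log(1/\delta)}N\Big).$$

The protocol hides each query in a small perturbation of a good strategy. The general possibility of passing information through small perturbations of play is noted in [DDK11]. Here it magnifies feedback errors by a factor $O(N)$, so Theorem 3 needs more precise feedback than Theorem 2.

*Proof.* Put $\gamma=1/N$. Suppose a player wants to play the unit vector $u$ while querying the unit vector $w$. She changes the phase of $w$ so that $\mathrm{Re}\,u^\dagger w=0$. She then sends the three unit vectors $u$ and $u_\pm=\sqrt{1-\gamma}\,u\pm\sqrt\gamma\,w$. They satisfy
$$u_+u_+^\dagger+u_-u_-^\dagger=2(1-\gamma)uu^\dagger+2\gamma\,ww^\dagger .$$
Her opponent therefore recovers $\Phi(ww^\dagger)$ as a fixed linear combination of three feedbacks. The sum of the three states is within $4\gamma$ of $3uu^\dagger$ in trace norm.

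Divide the rounds into $\ell=O(\log N)$ epochs, where epoch $j$ consists of $M_j$ triples. Take $M_j=2^j$ for $j<\ell$ and $2^\ell\le M_\ell<3\cdot2^\ell$, so that at most two rounds are left over. In epoch $j$, the players hold a strategy pair $\Theta_j$, starting from $\Theta_1=\Psi_0$, and proceed as follows.

- They apply $S_q$ with $q=\lfloor M_j/2\rfloor$ to each component, obtaining $\hat\Theta_j$. The $M_j$ vectors that (3) gives for $\hat\Theta_j$ serve as the vectors $u$.
- The vectors $w$ are the queries of a fresh run of Algorithm 2, with the largest $K\ge1$ such that $(4K+6)2^K\le2^j$. Spare queries are arbitrary. The output of the run is $\Theta_{j+1}$. If no such $K$ exists, they put $\Theta_{j+1}=\Psi_0$.

Extend $\mathrm{Gap}(X)=\max_{\Psi}\langle F(X),\Psi\rangle$ to all Hermitian pairs. This function is sublinear and at most $\|X^A\|_1+\|X^B\|_1$. It equals the sum of the largest eigenvalues of the two components of $F(X)$.

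Let $\delta'=\delta/(3\ell)$. Apply Theorem 2 to each run. Apply Lemma 1 with $H=0$ and $\theta=1/2$, followed by Markov's inequality, to each sketch. With probability at least $1-\delta$, we obtain for all $j$
$$M_j\,\mathrm{Gap}(\Theta_j)=O\big(j^2L+j\ln(1/\delta')\big),\qquad M_j\,\mathrm{Gap}(\hat\Theta_j-\Theta_j)=O\big(L+\ln(1/\delta')\big).$$
The sum of all states sent differs from $\sum_j3M_j\hat\Theta_j$ by at most $4\gamma N/3+2\le4$ in trace norm for each player. Sublinearity and a sum over $j$ finish the proof. ∎

## LOWER BOUNDS FOR PURE-STATE METHODS

**Theorem 4 (Lower Bounds).** *The following hold even if the players pool their information.*

*(a) There is a constant $c>0$ with this property. For every $\kappa\ge1$ and every sufficiently large $N$, there are $n,m=O(\log N)$ such that every randomized $N$-round pure-state protocol has*
$$\mathrm{Gap}\ge c\,\min\{\kappa/N,\ 1/\sqrt N\}$$
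*with probability at least $1/2$ on some bounded game with $\|U\|_\infty\le\kappa$.*

*(b) If $n=m$, every deterministic pure-state protocol with at most $2^n-2$ rounds has gap at least 1 on some physical game.*

Combine (a) with Theorem 1, and with Theorem 2 applied to $U/\kappa$. Up to factors logarithmic in the dimensions and in $1/\epsilon$, the pure-state complexity of large bounded games with $\|U\|_\infty\le\kappa$ is
$$\min\{\kappa/\epsilon,\ 1/\epsilon^2\}.$$
With mixed states, 1-MMP takes $O(L/\epsilon)$ rounds whatever the value of $\kappa$. So Theorem 2 cannot follow from monotonicity and Lipschitz continuity alone.

A $1/\epsilon$ lower bound is known for Euclidean bilinear problems [OX21], and [SVX26] proves one for the averaging rule of 1-MMP. Part (a) concerns all pure-state protocols and identifies the role of $\kappa$. Its Gaussian conditioning step is standard [BHSW20, WF26]. Part (b) is in the spirit of the deterministic lower bound of [GK95].

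*Proof of (a).* By changing $c$, we may assume that $N$ is a power of two. Let $r=2N$, and give Alice dimension $d=16r$. Regard the Hermitian $d\times d$ matrices as a Euclidean space, with an orthonormal basis $(E_i)$ that contains $\mathbb 1/\sqrt d$. Let $G$ be a linear map from this space to $\mathbb R^r$ with independent $\mathcal N(0,1/r)$ entries, and put
$$\mathcal M(X)=\big(GX,\ X-\mathrm{Tr}(X)\,\mathbb 1/d\big)\in\mathbb R^{r+d^2}.$$
Write the coordinates as $\mathcal M(X)_j=\mathrm{Tr}(H_jX)$ with $H_j$ Hermitian. Give Bob enough qubits to hold $|0\rangle,\dots,|r+d^2\rangle$, and define
$$U_0=-\sum_{j\ge1}H_j\otimes\big(|j\rangle\langle0|+|0\rangle\langle j|\big).$$
Bob's feedback at $\alpha$ has extreme eigenvalues $\pm\|\mathcal M(\alpha)\|$. Thus $\alpha$ guarantees Alice exactly $-\|\mathcal M(\alpha)\|$. We prove three claims, each with probability $1-o(1)$ as $N\to\infty$.

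*The norms are controlled.* Take a $\frac14$-net of the unit sphere of $\mathbb C^d$ and a $\frac12$-net of the unit sphere of $\mathbb R^r$, with at most $9^{2d}5^r\le e^{72r}$ pairs in all. The supremum of $|\langle y,G(aa^\dagger)\rangle|$ over unit vectors is at most 4 times its maximum over the nets [Ver18, §4.4]. For each pair, the value exceeds 13 with probability at most $2e^{-84r}$. Hence $\|G\alpha\|\le52$ for all states $\alpha$, and all payoffs lie in $[-53,53]$.

In particular, the $r$ rows of $G$ satisfy $\|H_j\|_\infty\le52$. The other nonzero $H_j$ are among the $E_i$, and $\sum_iE_i^2=d\,\mathbb 1$. Therefore
$$\|U_0\|_\infty^2=\Big\|\sum_jH_j^2\Big\|_\infty\le52^2r+d\le(14\sqrt d)^2 .$$

*The value is at least $-1/d$.* Standard Gaussian estimates [Ver18, §7.3] give $\|G(\mathbb 1/\sqrt d)\|\le2$. They also show that the restriction of $G$ to traceless matrices, an $r\times(d^2-1)$ matrix, has all $r$ singular values at least $d/(2\sqrt r)$. So some traceless $Y$ satisfies
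$$GY=-G(\mathbb 1/d),\qquad\|Y\|_2\le\frac2{\sqrt d}\cdot\frac{2\sqrt r}d=\frac1d .$$
Then $\mathbb 1/d+Y$ is a state, and $\|\mathcal M(\mathbb 1/d+Y)\|\le1/d$.

*Alice's output $\alpha$ has $\|\mathcal M(\alpha)\|\ge1/(4\sqrt d)$.* Fix the protocol's coins, and extend it arbitrarily to transcripts that violate the norm bounds. The feedback in round $t$ is determined by $G(a_ta_t^\dagger)$ and $G^\top y_t$, where $a_t$ is Alice's vector and $y_t\in\mathbb R^r$ is a function of Bob's state. Reveal both to the players.

Let $\mathcal V$ be the real span of the matrices $a_ta_t^\dagger$, and let $\mathcal W$ be the span of the $y_t$. Given the transcript, the block of $G$ from $\mathcal V^\perp$ to $\mathcal W^\perp$ still has independent $\mathcal N(0,1/r)$ entries. This follows by induction: after rotations determined by the past, each round reveals at most one column and one row of the remaining block.

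If $\|\alpha-\mathbb 1/d\|_2\ge1/(4\sqrt d)$, the claim is immediate. Otherwise, let $Q$ project onto the orthogonal complement of $a_1,\dots,a_N$. Since $QXQ=0$ for all $X\in\mathcal V$,
$$h:=\mathrm{dist}(\alpha,\mathcal V)\ge\|Q\alpha Q\|_2\ge\frac{\sqrt{d-N}}d-\frac1{4\sqrt d}\ge\frac1{2\sqrt d}.$$
Given the transcript, the projection of $G\alpha$ onto $\mathcal W^\perp$ is a fixed vector plus an isotropic Gaussian. That Gaussian has variance $h^2/r$ in each of at least $N$ dimensions. Shifting an isotropic Gaussian can only decrease the probability of a centered ball, so
$$\Pr\big[\|G\alpha\|<h/2\big]\le\Pr[\chi^2_N<N/2]=o(1).$$
This proves the third claim.

When all three claims hold, the gap is at least $1/(4\sqrt d)-1/d\ge1/(8\sqrt d)$. Multiply $U_0$ by the known constant $\min\{1/53,\ \kappa/(14\sqrt d)\}$. The game is then bounded and has norm at most $\kappa$, and the gap is at least $\min\{1/(424\sqrt d),\ \kappa/(112d)\}$. Averaging over $G$ and the coins gives a fixed game with the stated property. ∎

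*Proof of (b).* Let $d=2^n$. For orthonormal bases $(e_i)$ and $(f_j)$, consider the physical game
$$U=\sum_{i,j=1}^d\mathrm{sgn}(i-j)\;e_ie_i^\dagger\otimes f_jf_j^\dagger .$$
In round $t$, choose $e_t$ so that Alice's vector lies in the span of $e_1,\dots,e_t$, and choose $f_t$ likewise for Bob. We have
$$\sum_j\mathrm{sgn}(i-j)f_jf_j^\dagger=2\sum_{j<i}f_jf_j^\dagger+f_if_i^\dagger-\mathbb 1,$$
and a symmetric identity for the $e_i$. So the feedback in round $t$ depends only on basis vectors already chosen.

When the protocol outputs $(\alpha,\beta)$, at least two vectors of each basis remain unchosen. Complete and order the bases so that $e_d^\dagger\alpha e_d\le\frac12$ and $f_d^\dagger\beta f_d\le\frac12$. Then $\phi(e_de_d^\dagger,\beta)\ge\frac12$ and $\phi(\alpha,f_df_d^\dagger)\le-\frac12$. ∎

## THE RANK OF APPROXIMATE EQUILIBRIA

Finally, suppose the game is known, and ask how many pure states a good strategy must contain. Call $\alpha$ *$\epsilon$-optimal* if $\min_\beta\phi(\alpha,\beta)\ge v-\epsilon$, where $v$ is the value of the game. Sampling eigenvectors as in [Alt94, LY94] gives rank $O(m/\epsilon^2)$. The same exponent appears in Gaussian rank reduction for semidefinite programs [SYZ08], where the guarantee is multiplicative. For physical games, the dependence on both parameters improves quadratically.

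**Theorem 5 (Optimal Rank).** *In every physical game, Alice has an $\epsilon$-optimal strategy of rank at most $2\lceil24\sqrt{m+1}/\epsilon\rceil$, whatever the value of $n$. Conversely, there are constants $c,\epsilon_0>0$ such that, whenever $2^{-m/6}\le\epsilon\le\epsilon_0$, some physical game with an $m$-qubit Bob has no $\epsilon$-optimal strategy for Alice of rank below $c\sqrt m/\epsilon$.*

*Proof of the upper bound.* We use two published inequalities. For independent random signs $\xi_i$ and fixed complex $d\times d$ matrices $A_i$, [Tro15, Theorem 4.1.1] gives
$$\mathbb E\Big\|\sum_i\xi_iA_i\Big\|_\infty\le\sqrt{2\ln(2d)}\;\max\Big\{\Big\|\sum_iA_iA_i^\dagger\Big\|_\infty,\Big\|\sum_iA_i^\dagger A_i\Big\|_\infty\Big\}^{1/2}.\tag{7}$$
For a fixed real matrix $S$ and a standard Gaussian matrix $G$ with $q$ columns, [HMT11, Proposition 10.1] gives
$$\mathbb E\|SG\|_\infty\le\|S\|_2+\sqrt q\,\|S\|_\infty.\tag{8}$$

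Let $\rho$ be an optimal strategy for Alice, and put $Z=q\,\Phi(S_q(\rho)-\rho)$. For $J'\subseteq J$, split each sketch vector as $\psi_k=x_k+y_k$, with $x_k$ supported on $J'$ and $y_k$ on $J\setminus J'$. Let $Z_{J'}=\sum_k\Phi(x_ky_k^\dagger)$. If $J'$ is a uniformly random subset, each ordered pair $i\ne j$ has $i\in J'$ and $j\notin J'$ with probability $1/4$. Hence $Z=4\,\mathbb E_{J'}Z_{J'}$.

Fix $J'$, and condition on the matrix $Y$ with columns $y_1,\dots,y_q$. Then $Z_{J'}=\sum_k\sum_{i\in J'}\omega_{ki}A_{ki}$, where
$$A_{ki}=-\sqrt{\lambda_i}\,(y_k^\dagger\otimes\mathbb 1)\,U\,(|i\rangle\otimes\mathbb 1).$$
Using $\lambda_i\le1/q$, $\|y_k\|\le1$ and $\|U\|_\infty\le1$, we obtain
$$\sum_{k,i}A_{ki}A_{ki}^\dagger\preceq\frac1q\sum_k(y_k^\dagger\otimes\mathbb 1)U^2(y_k\otimes\mathbb 1)\preceq\mathbb 1,$$
$$\sum_{k,i}A_{ki}^\dagger A_{ki}=\sum_{i\in J'}\lambda_i(\langle i|\otimes\mathbb 1)\,U(YY^\dagger\otimes\mathbb 1)U\,(|i\rangle\otimes\mathbb 1)\preceq\|Y\|_\infty^2\,\mathbb 1 .$$
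The phases are symmetric, so we may multiply them by independent signs and apply (7). This gives
$$\mathbb E\|Z_{J'}\|_\infty\le\sqrt{2(m+1)\ln2}\;\big(1+\mathbb E\|Y\|_\infty\big).$$
Each phase has the law of $e^{\mathrm i\pi/4}(\xi+\mathrm i\xi')/\sqrt2$ for independent signs $\xi,\xi'$. By Jensen's inequality, replacing signs with standard Gaussians costs a factor of at most $\sqrt{\pi/2}$. Applying (8) with $S=\mathrm{diag}(\sqrt{\lambda_j})_{j\in J\setminus J'}$ gives $\mathbb E\|Y\|_\infty\le\sqrt2\cdot\sqrt{\pi/2}\cdot2<4$. Therefore
$$\mathbb E\|Z\|_\infty\le20\sqrt{2(m+1)\ln2}\le24\sqrt{m+1}.$$
For $q=\lceil24\sqrt{m+1}/\epsilon\rceil$, some outcome of $S_q(\rho)$ changes Bob's feedback by at most $\epsilon$ in operator norm. That outcome is $\epsilon$-optimal and has rank below $2q$. ∎

*Proof of the lower bound.* Let $G$ be a standard Gaussian vector in the Euclidean space of traceless Hermitian $k\times k$ matrices. There is an absolute constant $c_1$ with $\mathbb E\|G\|_\infty\le c_1\sqrt k$ [Ver18, §4.4]. Put
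$$c_0=2c_1+1,\qquad d=2^m,\qquad t=\tfrac12\sqrt{\ln d}.$$
Let Alice's dimension $k$ be the largest power of two strictly below $t/(2c_0\epsilon)$. If $\epsilon_0$ is small enough, then $m$ and $k$ are large, $t\ge1$, and $2t\le k\le d^{1/5}$.

Let $A=G/(c_0\sqrt k)$ if $\|G\|_\infty\le c_0\sqrt k$, and $A=0$ otherwise. With independent copies $A_1,\dots,A_d$, define the physical game
$$U=-\sum_{j=1}^dA_j\otimes|j\rangle\langle j| .$$
The maximally mixed state guarantees Alice 0, so $v\ge0$.

Fix a state $\alpha$ of rank at most $k/2$. Choose a projector $P$ of rank $k/2$ with $P\alpha=\alpha$, and put $R=(2P-\mathbb 1)/\sqrt k$. This is a traceless matrix of unit Frobenius norm. We may thus write $G=gR+G'$, where $g\sim\mathcal N(0,1)$ and $G'$ is symmetrically distributed and independent of $g$. By Jensen's inequality, $\mathbb E\|G'\|_\infty\le c_1\sqrt k$.

By Markov's inequality and symmetry, with probability at least $1/4$ we have both $\|G'\|_\infty\le2c_1\sqrt k$ and $\mathrm{Tr}(G'\alpha)\ge0$. Independently, $t\le g\le2t$ with probability at least $te^{-2t^2}/\sqrt{2\pi}\ge1/\sqrt{2\pi d}$. When all of these hold, $\|G\|_\infty\le c_0\sqrt k$ and $\mathrm{Tr}(G\alpha)\ge t/\sqrt k$. Consequently,
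$$\Pr\Big[\max_j\mathrm{Tr}(A_j\alpha)<\frac t{c_0k}\Big]\le\Big(1-\frac1{11\sqrt d}\Big)^d\le e^{-k^{5/2}/11}.$$
By the volume bound, the states of rank at most $k/2$ contain a trace-norm net of radius $1/(2c_0k)$ with at most $(6c_0k)^{k^2}$ points. For large $k$, a union bound gives a choice of the $A_j$ for which every net point has $\max_j\mathrm{Tr}(A_j\alpha)\ge t/(c_0k)$. Every state of rank at most $k/2$ then loses at least $t/(2c_0k)>\epsilon$ against some action of Bob. Since $k\ge t/(4c_0\epsilon)$, the claim follows. ∎

Theorem 2 leaves a squared logarithm between pure and mixed states. One factor pays for the anchors and the other for the probes. We have not been able to remove either, and we leave this as an open problem.

**Conjecture 1.** *There is a randomized pure-state protocol that computes an $\epsilon$-Nash equilibrium of every physical game in $O((n+m)/\epsilon)$ rounds.*

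---

**ALGORITHM 1: Probe$(\Psi,\Psi',q)$**

**Input:** An integer $q$. Each player holds her own components of $\Psi$ and $\Psi'$.

▹ Each player **decomposes** her component of $\Psi-\Psi'$ as $s(\rho_+-\rho_-)$, where $s$ is half its trace norm.

▹ She **sketches** $\sigma_\pm=s\,S_q(\rho_\pm)+(1-s)|0\rangle\langle0|$ with fresh coins.

▹ She **sends** Roger the $2q$ vectors (3) for $\sigma_+$, and then the $2q$ vectors for $\sigma_-$.

**Output:** For each player, her average feedback over the first $2q$ rounds minus her average over the last $2q$.

---

**ALGORITHM 2: Pure-State Matrix Mirror-Prox**

**Input:** $K\ge1$. Set $T=2^K$, $\eta=1/13$ and $\Psi_{-1}=\Psi_0=(\mathbb 1/2^n,\mathbb 1/2^m)$.

▹ Each player **sends** the sketch $S_T$ of her initial state as $2T$ vectors. The average feedback is $P_{[T]}$.

**for** $t=1,\dots,T$ **do**

> ▹ For each dyadic $I\ne[T]$ that begins at $t$, the players **refresh** $P_I=\mathrm{Probe}(C_I,C_{I^\uparrow},|I|)$.
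>
> ▹ They **predict** $g_t=\mathrm{Probe}(\Psi_{t-1},\Psi_{t-2},1)+\sum_{I\ni t}P_I$.
>
> ▹ They **update** their descriptions of $\Psi_t$ by (6).

**end**

**Output:** $\bar\Psi=\frac1T\sum_{t=1}^T\Psi_t$.
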